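\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\arccot}{arccot}

\title{A short proof of fixed-time stability for an inverse-free dynamical system solving generalized absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Li, Chen, Yu, Chen and Han that their inverse-free dynamical system solves $Ax-B|x|=c$ in fixed time whenever $\sigma_{\min}(A)>\|B\|$. The map that drives the system is strongly monotone, so its norm drops at least in proportion to the distance travelled. This one estimate yields the solution of the equation, the global existence of the trajectories and a sharp settling-time bound, which is less than half of the original one. Its discrete analogue proves their theorem on the forward-Euler scheme, with an explicit step size.
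\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns the generalized absolute value equation (GAVE)
\begin{equation}\label{eq:gave}
Ax-B|x|=c,
\end{equation}
with data $A,B\in\mathbb{R}^{n\times n}$ and $c\in\mathbb{R}^n$, the absolute value being taken componentwise. The case $B=I$ is the absolute value equation (AVE). Both are closely tied to linear complementarity problems and are NP-hard in general \cite{mang2007,mame2006}.

Several dynamical systems have been designed for AVE. Gao and Wang \cite{gawa2014} give an exponentially stable neural network, and Chen et al.\ \cite{cyyh2021} give a model that needs no matrix inversion. Li et al.\ \cite{lyyh2023} rescale the latter to obtain convergence in fixed time, and Zhang et al.\ \cite{zlzh2024} improve the bound on that time. Li, Chen, Yu, Chen and Han \cite{source} treat GAVE~\eqref{eq:gave} under the condition $\sigma_{\min}(A)>\|B\|$. Their system follows the direction of $-g$, where
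\begin{equation}\label{eq:g}
g(x)=\gamma A^\top(Ax-B|x|-c),\qquad \gamma>0.
\end{equation}
Their main result \cite[Theorem~3.4]{source} states that it is globally fixed-time stable, with an explicit settling-time bound $T_{\max}$.\footnote{We follow the version of \cite{source} whose gain is a function of $\|g(x)\|$, as in \eqref{eq:model}. The version dated September 2025 uses $\|Ax-B|x|-c\|$ instead. That is a different system and is not treated here.} The proof estimates the distance to the solution $x_*$ and needs the following ingredients:
\begin{itemize}
\item the unique solvability theorem of Wu and Li \cite{wuli2020};
\item an inner-product inequality and an error bound for the residual \cite[Theorems~2.1 and~2.2]{source};
\item the existence and uniqueness theorem of Garg et al.\ \cite{gbgb2023} for rescaled flows;
\item Polyakov's Lyapunov criterion for fixed-time stability \cite{poly2012}.
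\end{itemize}
Ozaslan and Jovanovi\'c \cite[Theorem~2]{ozjo2024} give a general passage from exponential to fixed-time stability. It starts from a known equilibrium, a Lyapunov function and two-sided bounds on the vector field, and it also uses the last two ingredients. Its bound involves the Lipschitz constant of $g$, and with the Lyapunov function $\|x-x_*\|^2$ it does not recover $T_{\max}$ for ill-conditioned $A$.

Our aim is a proof that needs none of the four ingredients. We follow $\|g(x)\|$ instead of $\|x-x_*\|$. The speed of the system is a function of $\|g(x)\|$, so the resulting differential inequality is already closed: no error bound is needed, and the two powers in the gain need no separate treatment. Nor does $x_*$ have to be known in advance, since it appears as the endpoint of the trajectory.

The devices we use have precedents. For twice continuously differentiable strongly convex functions, Cort\'es \cite{cort2006} bounds the arrival time of the normalized gradient flow by a multiple of the initial gradient norm, and Garg and Panagou \cite{gapa2021} use the squared gradient norm as a Lyapunov function for a rescaled flow. These are the closest earlier arguments that we know. Arefizadeh et al.\ \cite{argn2026} use the squared norm of a continuously differentiable map in a similar way. Our $g$ is in general neither differentiable nor a gradient, so we compare $x(t+h)$ with $x(t)$, as in the theory of monotone evolution equations \cite{brez1973}. Deducing convergence from finite length is familiar from {\L}ojasiewicz \cite{loja1984}. Strong monotonicity of the AVE residual itself is used, under a stronger hypothesis, by Wang and Xia \cite{waxi2026}. Strong monotonicity of $g$, with a smaller modulus than ours, is implicit in the proof of \cite[Theorem~2.1]{source}, where the relevant term is discarded. Our contribution is to show that this property alone can carry the analysis and that it gives the optimal constant.

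Section~\ref{sec:pre} proves the monotonicity and recalls two textbook facts. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:euler}, which is not needed for that proof, treats the forward-Euler scheme. Section~\ref{sec:con} concludes.

\textbf{Notation.} The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the Euclidean inner product and norm, and matrices carry the spectral norm. A dot means $\dd/\dd t$. With $\sigma_{\min}(A)$ the smallest singular value of $A$, we put
\[
\sigma=\sigma_{\min}(A),\qquad \delta=\sigma-\|B\|,\qquad \mu=\gamma\sigma\delta,\qquad L=\gamma\|A\|(\|A\|+\|B\|).
\]

\section{Preliminaries}\label{sec:pre}

The absolute value enters the argument only through the next lemma.

\begin{lemma}\label{lem:mono}
If $\sigma_{\min}(A)>\|B\|$, then $g$ is $L$-Lipschitz and
\begin{equation}\label{eq:mono}
\langle g(x)-g(y),x-y\rangle\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in\mathbb{R}^n.
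\end{equation}
\end{lemma}
\begin{proof}
Put $p=x-y$ and $q=|x|-|y|$. Then $\|q\|\le\|p\|$ and $g(x)-g(y)=\gamma A^\top(Ap-Bq)$, which gives the Lipschitz bound. The left side of \eqref{eq:mono} equals
\[
\gamma\langle Ap-Bq,Ap\rangle\ge\gamma\|Ap\|\,(\|Ap\|-\|Bq\|)\ge\gamma\sigma\delta\|p\|^2.\qedhere
\]
\end{proof}

\begin{definition}[\cite{poly2012}]
Suppose that $\dot x=f(x)$, $x(0)=x_0$, has a unique solution on $[0,\infty)$ for each $x_0\in\mathbb{R}^n$. An equilibrium point $x_*$, that is, a zero of $f$, is \emph{globally fixed-time stable} if it is Lyapunov stable and the \emph{settling time}
\[
T(x_0)=\inf\{\tau\ge0: x(t)=x_*\text{ for all }t\ge\tau\}
\]
is bounded on $\mathbb{R}^n$.
\end{definition}

We use two classical facts, the Picard--Lindel\"of theorem \cite[Chapter~I]{hale1980} and the fundamental theorem of calculus for Lipschitz functions \cite[Chapter~7]{rudi1987}.
\begin{itemize}
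\item[(F1)] If $f$ is locally Lipschitz on an open set $\Omega$ and $x_0\in\Omega$, then $\dot x=f(x)$, $x(0)=x_0$, has a unique maximal solution $x:[0,T)\to\Omega$. If $T<\infty$, then $x(t)$ has no limit in $\Omega$ as $t\uparrow T$.
\item[(F2)] A locally Lipschitz function on an interval is differentiable almost everywhere, and its increments are the integrals of its derivative.
\end{itemize}

\section{Fixed-time stability of the dynamical system for GAVE~\eqref{eq:gave}}\label{sec:main}

Fix $\rho_1,\rho_2>0$ and $0<\lambda_1<1<\lambda_2$, and let $\varphi(s)=\rho_1s^{\lambda_1}+\rho_2s^{\lambda_2}$. The system of \cite{source} is
\begin{equation}\label{eq:model}
\dot x=-\rho(x)g(x),\qquad
\rho(x)=\begin{cases}\varphi(\|g(x)\|)/\|g(x)\|,& g(x)\ne0,\\ 0,& g(x)=0.\end{cases}
\end{equation}
Thus $x$ moves in the direction of $-g(x)$ with speed $\varphi(\|g(x)\|)$. The bound in \cite[Theorem~3.4]{source} is
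\[
T_{\max}=\frac1{c_1(1-\kappa_1)}+\frac1{c_2(\kappa_2-1)},
\]
where $\kappa_i=(\lambda_i+1)/2$ and
\[
c_1=2^{\frac{\lambda_1-1}2}\gamma^{\lambda_1}\rho_1\|A\|^{\lambda_1-1}\delta^{\lambda_1+1},\qquad
c_2=2^{\frac{\lambda_2-1}2}\gamma^{\lambda_2}\rho_2\,\sigma^{\lambda_2-1}\delta^{\lambda_2+1}.
\]
The following statement contains that theorem together with \cite[Theorems~3.1 and~3.3]{source}.

\begin{theorem}\label{thm:main}
Assume $\sigma_{\min}(A)>\|B\|$. Then GAVE~\eqref{eq:gave} has exactly one solution $x_*$, which is the only equilibrium point of \eqref{eq:model}. From each $x_0\in\mathbb{R}^n$ the system has a unique solution on $[0,\infty)$, and $x_*$ is globally fixed-time stable with
\begin{equation}\label{eq:time}
T(x_0)\le\frac1\mu\int_0^{\|g(x_0)\|}\frac{\dd s}{\varphi(s)}<\frac12\,T_{\max}.
\end{equation}
\end{theorem}

\begin{proof}
As $A$ is invertible, both the solutions of \eqref{eq:gave} and the equilibrium points of \eqref{eq:model} are exactly the zeros of $g$. By \eqref{eq:mono} there is at most one. On the nonempty open set $\Omega=\{x:g(x)\ne0\}$ the right side of \eqref{eq:model} is locally Lipschitz. Take $x_0\in\Omega$ and let $x:[0,T)\to\Omega$ be the maximal solution in (F1).

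The functions $w(t)=g(x(t))$ and $u(t)=\|w(t)\|>0$ are locally Lipschitz. Apply \eqref{eq:mono} to $x(t+h)$ and $x(t)$, divide by $h^2$ and let $h\to0$. This gives $\langle\dot w,\dot x\rangle\ge\mu\|\dot x\|^2$ almost everywhere. Since $w/u=-\dot x/\|\dot x\|$, we get, almost everywhere,
\begin{equation}\label{eq:key}
-\dot u=\frac{\langle\dot w,\dot x\rangle}{\|\dot x\|}\ge\mu\|\dot x\|=\mu\varphi(u).
\end{equation}
Integrate \eqref{eq:key} by (F2), first as it stands and then after division by $\varphi(u)$:
\[
\int_0^T\|\dot x\|\,\dd t\le\frac{u(0)}\mu,\qquad\quad
T\le\frac1\mu\int_0^{u(0)}\frac{\dd s}{\varphi(s)}.
\]
The trajectory has finite length, so it has a limit $x_*$ as $t\uparrow T$. Also $T<\infty$, because $\lambda_1<1$. By (F1), $x_*\notin\Omega$, that is, $g(x_*)=0$. Hence $\|\dot x\|=\varphi(u)\to0$, and setting $x(t)=x_*$ for $t\ge T$ gives a solution on $[0,\infty)$.

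Along any solution, \eqref{eq:mono} gives
\[
\frac{\dd}{\dd t}\|x-x_*\|^2=-2\rho(x)\langle g(x)-g(x_*),x-x_*\rangle\le0.
\]
So $x_*$ is Lyapunov stable and no solution leaves it. With uniqueness in $\Omega$, this proves uniqueness on $[0,\infty)$, and we have $T(x_0)=T$ and $T(x_*)=0$.

It remains to compare constants. From $\delta\le\sigma\le\|A\|$ we have $c_i\le2^{(\lambda_i-1)/2}\rho_i\mu^{\lambda_i}$ for $i=1,2$. The substitution $s=\sqrt2\mu v$ therefore yields
\begin{equation}\label{eq:compare}
\frac1\mu\int_{\sqrt2\mu a}^\infty\frac{\dd s}{\varphi(s)}\le\int_a^\infty\frac{\dd v}{c_1v^{\lambda_1}+c_2v^{\lambda_2}}\qquad(a\ge0).
\end{equation}
For $a=0$ the right side is less than
\[
\int_0^1\frac{\dd v}{c_1v^{\lambda_1}}+\int_1^\infty\frac{\dd v}{c_2v^{\lambda_2}}=\frac12\,T_{\max}.\qedhere
\]
\end{proof}

In \cite[Corollary~3.1]{source} the settling time is brought below $1/\gamma$ by choosing, for some $\xi>1$,
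\begin{equation}\label{eq:xi}
\lambda_1=1-\frac1\xi,\qquad\lambda_2=1+\frac1\xi,\qquad
\rho_1\rho_2=\frac{\xi^2\pi^2}{(\sigma/\|A\|)^{1/\xi}\,\delta^4}.
\end{equation}
That result also follows, again with a factor of two to spare.

\begin{corollary}\label{cor:xi}
If $\sigma_{\min}(A)>\|B\|$ and \eqref{eq:xi} holds, then $T(x_0)<1/(2\gamma)$ for all $x_0\in\mathbb{R}^n$.
\end{corollary}
\begin{proof}
Here $\sqrt{c_1c_2}=\gamma\xi\pi$. Substituting $y=v^{1/\xi}$, we find
\begin{equation}\label{eq:arccot}
\int_a^\infty\frac{\dd v}{c_1v^{\lambda_1}+c_2v^{\lambda_2}}
=\int_{a^{1/\xi}}^\infty\frac{\xi\,\dd y}{c_1+c_2y^2}
=\frac1{\gamma\pi}\arccot\Bigl(\sqrt{c_2/c_1}\;a^{1/\xi}\Bigr).
\end{equation}
Take $a=0$ and use \eqref{eq:time} and \eqref{eq:compare}.
\end{proof}

\begin{remark}\label{rem:sharp}
The first inequality in \eqref{eq:time} is sharp in every dimension. Let $A=\sigma I$ and $B=bI$ with $0\le b<\sigma$, and let $c=0$. Then $g(x)=\mu x$ for $x\ge0$. A trajectory with $x_0\ge0$ runs along the segment from $x_0$ to $0$, and equality holds in \eqref{eq:key}. Consequently $\mu^{-1}\int_0^\infty\dd s/\varphi(s)$ is the least uniform bound that depends only on $\sigma_{\min}(A)$, $\|B\|$ and the parameters of the system. A closed form of this integral is given by Aldana-L\'opez et al.\ \cite{alda2019}.
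\end{remark}

\begin{example}
The data of \cite[Example~4.1]{source} are $A=2$, $B=c=1$, $\gamma=10$, $\xi=2$, $\rho_1=1$ and $\rho_2=4\pi^2$. Thus $\mu=20$, and for $x_0\ge0$ the first inequality in \eqref{eq:time} reads
\[
T(x_0)\le\frac1{20}\int_0^{20|x_0-1|}\frac{\dd s}{s^{1/2}+4\pi^2s^{3/2}}=\frac1{20\pi}\arctan\Bigl(\pi\sqrt{80|x_0-1|}\Bigr).
\]
This is the exact settling time, found there by solving the differential equation. Its supremum is $1/40$, whereas $1/\gamma=1/10$.
\end{example}

\section{The forward-Euler approximation scheme}\label{sec:euler}

With time step $\eta>0$, the forward-Euler scheme for \eqref{eq:model} is
\begin{equation}\label{eq:euler}
x^{(k+1)}=x^{(k)}-\eta\rho(x^{(k)})g(x^{(k)}),\qquad k=0,1,2,\ldots.
\end{equation}
In \cite[Theorem~4.1]{source} the error $e_k=\|x^{(k)}-x_*\|$ is estimated by comparison with the continuous trajectory, through a theorem of Sanfelice and Teel \cite{sate2010} on hybrid systems. We use instead a discrete form of \eqref{eq:key}, obtained from the usual one-step expansion for a strongly monotone Lipschitz map.

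\begin{theorem}\label{thm:euler}
Assume $\sigma_{\min}(A)>\|B\|$. Given $x^{(0)}\in\mathbb{R}^n$ and $\epsilon>0$, put
\[
U=\max\{\|g(x^{(0)})\|,\mu\epsilon\},\qquad\eta_*=\frac{\mu^2\epsilon}{2L^2\varphi(U)}.
\]
If $0<\eta\le\eta_*$, then every index $k$ with $e_k>\epsilon$ satisfies
\begin{equation}\label{eq:steps}
\eta k\le\frac2\mu\int_{\mu e_k}^\infty\frac{\dd s}{\varphi(s)}.
\end{equation}
In particular, $e_k\le\epsilon$ for all $k\ge T_{\max}/\eta$.
\end{theorem}

\begin{proof}
Let $w_k=g(x^{(k)})$, $u_k=\|w_k\|$ and $\ell_k=\|x^{(k+1)}-x^{(k)}\|=\eta\varphi(u_k)$. Suppose that $u_k\le U$, so that $L^2\ell_k\le\mu^2\epsilon/2$.

If $u_k\le\mu\epsilon/2$, then $u_{k+1}\le u_k+L\ell_k\le\mu\epsilon$, because $\mu\le L$.

If $u_k>\mu\epsilon/2$, then $L^2\ell_k\le\mu u_k$. Since $w_k=-(u_k/\ell_k)(x^{(k+1)}-x^{(k)})$, Lemma~\ref{lem:mono} gives
\begin{align*}
u_{k+1}^2&=u_k^2+2\langle w_k,w_{k+1}-w_k\rangle+\|w_{k+1}-w_k\|^2\\
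&\le u_k^2-2\mu u_k\ell_k+L^2\ell_k^2\le u_k^2-\mu u_k\ell_k.
\end{align*}
As $u_k^2-u_{k+1}^2\le2u_k(u_k-u_{k+1})$, it follows that
\begin{equation}\label{eq:dkey}
u_k-u_{k+1}\ge\tfrac12\mu\ell_k=\tfrac12\mu\eta\,\varphi(u_k).
\end{equation}

The two cases show by induction that $u_k\le U$ for all $k$, and that $u_k\le\mu\epsilon$ implies $u_{k+1}\le\mu\epsilon$. Now let $e_k>\epsilon$. By \eqref{eq:mono} and the Cauchy--Schwarz inequality, $u_k\ge\mu e_k>\mu\epsilon$. So \eqref{eq:dkey} holds at every step $j<k$. As $\varphi$ is increasing,
\[
\frac{\mu\eta k}2\le\sum_{j<k}\frac{u_j-u_{j+1}}{\varphi(u_j)}\le\int_{u_k}^{u_0}\frac{\dd s}{\varphi(s)}\le\int_{\mu e_k}^\infty\frac{\dd s}{\varphi(s)}.
\]
This is \eqref{eq:steps}. Its right side is less than $T_{\max}$ by the last step in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:euler}
In Theorem~\ref{thm:euler}, assume also \eqref{eq:xi} and put $k_*=\lceil1/(\eta\gamma)\rceil$. Then $e_k\le\epsilon$ for all $k\ge k_*$, and
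\[
e_k\le\max\left\{\epsilon,\ \sqrt2\left(\sqrt{\frac{c_1}{c_2}}\,\tan\Bigl(\frac\pi2-\frac{\pi\eta\gamma}2k\Bigr)\right)^{\xi}\right\}\qquad(1\le k<k_*).
\]
\end{corollary}
\begin{proof}
Let $e_k>\epsilon$. Combining \eqref{eq:steps} with \eqref{eq:compare} and \eqref{eq:arccot} at $a=e_k/\sqrt2$ gives
\[
\frac{\pi\eta\gamma}2k\le\arccot\Bigl(\sqrt{c_2/c_1}\,(e_k/\sqrt2)^{1/\xi}\Bigr)<\frac\pi2.
\]
Hence $k<k_*$. For $k\ge1$, take cotangents and solve for $e_k$.
\end{proof}

\begin{remark}
Under \eqref{eq:xi} we have $\sqrt{c_1/c_2}=\xi\pi\rho_2^{-1}\delta^{-2}(\sqrt2\gamma\sigma\delta)^{-1/\xi}$. So Corollary~\ref{cor:euler} is the estimate of \cite[Theorem~4.1]{source}, with an explicit $\eta_*$ and a maximum in place of a sum. The tangent term there is to be read as $+\infty$ at $k=0$ and as $0$ at $k=k_*$.
\end{remark}

\section{Conclusion}\label{sec:con}

When $\sigma_{\min}(A)>\|B\|$, the map $g$ is strongly monotone, and its norm decreases along \eqref{eq:model} by at least $\mu$ per unit of arc length. Two integrations of this inequality give the solvability of GAVE~\eqref{eq:gave} and the fixed-time convergence theorem of \cite{source}, with a sharp bound on the settling time. For small time steps the same inequality holds, with $\mu/2$ in place of $\mu$, along the Euler iterates until they reach the prescribed accuracy.

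\end{document}
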